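# The Limits of Learning from Actions under Ambiguous Precision

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision-maker observes the estimates of $N$ Bayesian agents, who share a known normal prior and receive conditionally independent normal signals. She knows only a non-degenerate compact interval that contains each signal's precision. We determine what any updating rule can achieve. Large samples reveal the state whenever the distribution of precisions is non-degenerate, and otherwise leave at most two candidates. Learning can be guaranteed against all precision profiles if and only if the prior precision is not interior to the interval. In that case the best guaranteed error, in probability, is $N^{-\gamma+o(1)}$, and we compute $\gamma$. It equals $1/2$ exactly when the whole interval lies above or below the prior precision by a factor of at least $3+2\sqrt2$. Otherwise $\gamma<1/2$, however short the interval, and $\gamma=0$ when the prior precision is an endpoint.

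## 1 Introduction

Consider an investor who collects earnings forecasts, or a health official who collects hospitals' estimates of the prevalence of a disease. Each report blends private evidence with what everyone already believed, and the blend depends on the quality of the evidence. A report close to the prior may come from a poorly informed source, or from a well-informed one that found nothing surprising. If the reader cannot tell which, how much can she learn from many reports?

Reshidi, Thereze and Zhang (2025), henceforth RTZ, pose this question in the normal model. They show that a maxmin decision-maker who updates prior by prior ends up with an interval of possible states, and that her estimate is generically wrong. They also single out the updating rule as the assumption on which their analysis rests. This leaves open how much of the failure belongs to the rule and how much to the information itself.

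We answer this question for their model of learning from actions. The prior is normal and known, each agent reports his posterior mean given one normal signal, and precisions are known only to lie in an interval. We place no restriction on how the decision-maker updates or chooses.

Our first result describes the ambiguity that no amount of data can remove. Two states generate the same distribution of actions in only one way: under each of them all agents share a single precision, and the geometric mean of the two precisions is the prior precision. Any dispersion in precisions therefore identifies the state, even when the dispersion is unknown. It also follows that learning can be guaranteed against all profiles exactly when the prior precision is not interior to the interval.

Our second result gives a simple aggregator for the case in which the interval excludes the prior precision. It solves a single equation and is consistent for every profile of precisions. It uses only the knowledge of whether signals are more or less precise than the prior.

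Our third and main result finds the optimal exponent of learning whenever learning can be guaranteed. With known precisions, the error is of order $N^{-1/2}$. The exponent $1/2$ survives ambiguity if and only if signals are known to be at least $3+2\sqrt2\approx5.83$ times as precise as the prior, or at most $3-2\sqrt2$ times as precise. Otherwise every rule is polynomially slower, for any positive amount of ambiguity. We give the exponent in closed form and construct rules that approach it. The lower bound uses a random choice of precisions that is independent of the state, so it also binds a Bayesian who knows how that choice is made.

**Related Literature** Our model is that of Section 5.3 of RTZ, which builds on Epstein and Schneider (2007). The closest work is Cheng (2026). He revises a set of models by comparing them with the empirical distribution, and shows that this removes the ambiguity in an application to RTZ's Gaussian signals. Our Corollary 1 borrows his idea. With observed actions, such a method succeeds only where the state is identified, and it cannot beat the rate in Theorem 3. Frick, Iijima and Ishii (n.d.) rank updating rules by learning efficiency. Che, Li and Luo (2026) find a price of robustness with a binary state and a common unknown precision. Han, Shetty and Shkrob (2026) study directly observed signals with unknown, unequal variances.

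That average forecasts overweight the prior is well known (Kim, Lim and Shaw, 2001; Crowe, 2010). One remedy is to elicit beliefs about others' reports (Prelec, Seung and McCoy, 2017; Chen, Mueller-Frank and Pai, 2021). We use one report per agent and no track record.

Statistically, precisions are incidental parameters (Neyman and Scott, 1948). Theorem 2 is an instance of functional differencing (Bonhomme, 2012), and Chamberlain (2010) shows that identified parameters in such models need not be estimable at rate $N^{-1/2}$. Nguyen and Nguyen (2026) characterize the supports on which normal location-scale mixtures are identifiable. Our Theorem 1 compares mixtures on two crossing curves and finds every coincidence between them.

The proof of Theorem 3 uses the duality between estimation and testing (Donoho and Liu, 1991). Polyanskiy, Suresh and Wu (2017) combined this duality with complex analysis to find a phase transition in population recovery. The measure in our formula is the classical equilibrium measure of Zolotarev's problem (Gonchar, 1969).

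## 2 Setup

The state $\theta$ has prior $P_0=\mathcal N(\mu,1/\rho_\mu)$. Agent $i\le N$ observes $s_i=\theta+\varepsilon_i$, where the $\varepsilon_i\sim\mathcal N(0,1/\rho_i)$ are independent of each other and of $\theta$. He reports
$$a_i=\frac{\rho_\mu\mu+\rho_is_i}{\rho_\mu+\rho_i}.$$
The decision-maker knows $P_0$ and sees the reports. About the profile $\rho^N=(\rho_1,\dots,\rho_N)$ she knows only that each $\rho_i\in[\underline\rho,\overline\rho]$, where $0<\underline\rho<\overline\rho<\infty$.

We choose units so that $\mu=0$ and $\rho_\mu=1$. Precisions are thus measured relative to the prior. Let $x_i=2a_i$, $c(\rho)=\frac{\rho-1}{\rho+1}$ and $c_i=c(\rho_i)$. Given the state,
$$x_i\sim\mathcal N\big((1+c_i)\theta,\;1-c_i^2\big).\tag{1}$$
We write $F_{\theta,G}$ for the distribution function of $x_i$ when $\rho_i$ is drawn from $G$.

**Rules** A *rule* $g$ is a sequence of measurable, possibly randomized, estimates $g_N(x_1,\dots,x_N)$. Any method of updating, combined with any loss function and attitude to ambiguity, yields a rule. Its worst-case probability of an error larger than $\epsilon$ is
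$$R_N(g,\epsilon)=\sup_{\rho^N}\int \mathbb P_{\theta,\rho^N}\big(|g_N-\theta|>\epsilon\big)\,dP_0(\theta).$$

**Definition 1.** *Learning can be guaranteed if some rule has $R_N(g,\epsilon)\to0$ for every $\epsilon>0$. The learning exponent is $\gamma$ if both of the following hold:*

1. *For each $b<\gamma$, some rule has $R_N(g,N^{-b})\to0$.*
2. *For each $b>\gamma$, every rule has $R_N(g,N^{-b})\to1$.*

## 3 Asymptotic Beliefs

Since $c(1/\rho)=-c(\rho)$, the precisions $\rho$ and $1/\rho$ generate equally dispersed actions. Well-informed agents reacting to a small surprise can therefore look exactly like poorly informed agents reacting to a large one. This is the only possible confusion.

**Theorem 1.** *Let $\theta\ne\theta'$, and let $G,G'$ be distributions on $[\underline\rho,\overline\rho]$. Then $F_{\theta,G}=F_{\theta',G'}$ if and only if, for some $\rho$,*
$$G=\delta_\rho,\qquad G'=\delta_{1/\rho},\qquad\theta'=\rho\,\theta.$$

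Let $F^N$ be the empirical distribution function of the $x_i$. Suppose the decision-maker keeps the states that can explain it:
$$\Theta_N=\Big\{t:\ \min_H\|F^N-F_{t,H}\|_\infty\le N^{-1/3}\Big\},$$
where $H$ ranges over distributions on $[\underline\rho,\overline\rho]$.

**Corollary 1.**

1. *Let precisions be i.i.d. from $G$. If $G=\delta_\rho$ and $1/\rho\in[\underline\rho,\overline\rho]$, then $\Theta_N\to\{\theta,\rho\theta\}$. For every other $G$, $\Theta_N\to\{\theta\}$. Convergence is almost sure, in Hausdorff distance.*
2. *Learning can be guaranteed if and only if $1\notin(\underline\rho,\overline\rho)$.*

Thus prior-by-prior updating retains a continuum of states where the data leave at most two.

## 4 Asymptotic Estimate

From now on, assume $1\notin(\underline\rho,\overline\rho)$. Set $\sigma=1$ if $\underline\rho\ge1$, and $\sigma=-1$ if $\overline\rho\le1$. Then $c_i=\sigma r_i$, with $r_i$ in
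$$J=[\alpha,\beta]=\{|c(\rho)|:\rho\in[\underline\rho,\overline\rho]\},\qquad0\le\alpha<\beta<1.$$
The number $\alpha$ measures how far the interval is from the prior precision.

For a function $\psi$ and a standard normal $Z$, define
$$U_\psi(\xi,r)=\mathbb E\,\psi\big(r\xi+\sqrt{1-r^2}\,Z\big).$$
When $\alpha>0$, equation (1) gives, for every conjectured state $t$,
$$\mathbb E\,\psi(x_i-t)=U_\psi\big(\sigma t+\lambda(r_i)(\theta-t),\,r_i\big),\qquad\lambda(r)=\frac{1+\sigma r}{r}>0.\tag{2}$$
The function $S(y)=\int_0^ye^{v^2/2}dv$, familiar as the scale function of the Ornstein–Uhlenbeck process, satisfies $U_S(\xi,r)=S(\xi)$. At $t=\theta$, the mean of $S(x_i-t)$ is therefore free of the unknown precision.

**Theorem 2.** *Let $\alpha>0$. Almost surely, the equation*
$$\frac1N\sum_{i=1}^NS(2a_i-t)=\sigma S(t)$$
*has at most one solution $t$. Call it $\hat g_N$, and set $\hat g_N=0$ if there is none. Let $0<b\le1/2$ with $b<\alpha^2$, and let $M>0$. There is a constant $C$ such that, for all $N$, all $\rho^N$, all $|\theta|\le M$ and all $\epsilon\in(0,1]$,*
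$$\mathbb P_{\theta,\rho^N}\big(|\hat g_N-\theta|>\epsilon\big)\le C\,(N^b\epsilon)^{-1/(1-b)}.$$

If $\alpha^2>1/2$, the error is of order $N^{-1/2}$. If $\alpha^2<1/2$, the summands can have infinite variance and the bound is slower. The next section shows that every rule slows down at the same threshold.

## 5 The Speed of Learning

### 5.1 The Learning Exponent

For $0<\alpha<1/\sqrt2$, define
$$\zeta(z)=z\sqrt{\frac{1-\alpha^2}{1-2\alpha^2+\alpha^2z^2}},\qquad y_1=\zeta(\alpha),\qquad y_2=\zeta(\beta).$$
Then $0<y_1<y_2<1$. On $(y_1,y_2)$, let
$$\nu(y)=\frac{1+y^2}{\sqrt{(y^2-y_1^2)(y_2^2-y^2)(1-y_1^2y^2)(1-y_2^2y^2)}}.$$

**Theorem 3.** *Let $1\notin(\underline\rho,\overline\rho)$. The learning exponent $\gamma$ exists and is as follows.*

1. *If $\alpha\ge1/\sqrt2$, that is, if $\underline\rho\ge3+2\sqrt2$ or $\overline\rho\le3-2\sqrt2$, then $\gamma=1/2$.*
2. *If $0<\alpha<1/\sqrt2$, then*
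$$\gamma=\frac12\left(1-\frac{\displaystyle\int_{y_1}^{y_2}\log\frac{1+y_1y}{y+y_1}\,\nu(y)\,dy}{\displaystyle\int_{y_1}^{y_2}\log\frac{1-y_1y}{y-y_1}\,\nu(y)\,dy}\right)\in\Big(0,\frac12\Big).\tag{3}$$
3. *If $\alpha=0$, that is, if $\underline\rho=1$ or $\overline\rho=1$, then $\gamma=0$.*

The lower bound is not driven by a few unfavorable states. Under the prior, any better exponent is missed with probability tending to one.

To see where the threshold comes from, suppose the decision-maker tests the state $t$ with a statistic $\psi(x_i-t)$. She would like its mean at that state, $u(r)=U_\psi(\sigma t,r)$, to vanish on all of $J$. Finite variance forces $u$ to be holomorphic on the Cassini oval
$$\Omega=\{z\in\mathbb C:|z^2-\alpha^2|<1-\alpha^2\}.$$
When $\alpha^2>1/2$, this set has two components, and $u$ can vanish on one without vanishing on the other. When $\alpha^2<1/2$, the components merge, and $u$ must then vanish near the origin. Its Taylor coefficients there are the Hermite coefficients of $\psi$ multiplied by the Hermite polynomials $He_n(\sigma t)$. Outside a countable set of states, this leaves only $\psi=0$. The decision-maker must therefore accept some bias, and (3) is the best trade-off between bias and variance.

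### 5.2 Comparative Statics of Ambiguity

**Corollary 2.** *For fixed $\beta$, $\gamma\to0$ as $\alpha\downarrow0$. For fixed $\alpha\in(0,1/\sqrt2)$, as $\beta\downarrow\alpha$,*
$$\frac12-\gamma\ \sim\ \frac{\log\big(2\alpha\sqrt{1-\alpha^2}\big)}{2\log(\beta-\alpha)}.$$

The loss in the exponent thus fades only logarithmically as ambiguity shrinks. For a numerical example, if each signal is between $1.5$ and $3$ times as precise as the prior, (3) gives $\gamma\approx0.37$.

Better sources can also slow learning. Precisions in $[0.05,0.15]$ give $\gamma=1/2$, while precisions in $[1,3]$ give $\gamma=0$. RTZ obtain a comparison of this kind under prior-by-prior updating. Here it holds for the best possible rule.

## 6 Discussion

**Other Observables** RTZ name two further observables, and neither slows learning. Directly observed signals can be averaged. Asset demands are, after normalization, $d_i=\rho_is_i$. The statistic $\int_0^{d_i}e^{-2tv}dv$ decreases in $t$ and has finite variance. Its mean is $\int_0^{\rho_i(\theta-t)}e^{-2tv}dv$, which has the sign of $\theta-t$. The proof of Theorem 2 then gives the rate $N^{-1/2}$.

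**Information about Precisions** If $\alpha>0$ and all agents are known to share one precision, the sample mean and variance recover the state at rate $N^{-1/2}$. The slowdown in (3) comes from the possibility that sources differ.

**Scope** Our arguments use normality and a known prior. Theorem 3 determines the rate up to a factor $N^{o(1)}$. In particular, when $\alpha=0$ we show that learning is possible and slower than every power of $N$, but we do not find its exact speed. Nor do we give rates for a fixed non-degenerate $G$ when $\underline\rho<1<\overline\rho$.

## Appendix: Proofs

### Proof of Theorem 1

Sufficiency follows from (1), because $(1+c)/(1-c)=\rho$.

For necessity, regard $G$ and $G'$ as distributions of $c$. Equality of means implies that $\theta$ and $\theta'$ are nonzero and have the same sign. By symmetry, take $0<\theta<\theta'$. Let $r^*=(\theta'-\theta)/(\theta'+\theta)$. Let $r_-$ and $r_+$ be the smallest and largest values of $|c|$ on the support of $G+G'$.

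**Step 1. $r_-\ge r^*$.** The common moment generating function is
$$M(t)=\int e^{t(1+c)\theta+t^2(1-c^2)/2}\,dG(c).$$
The limit of $t^{-2}\log M(t)$ determines the smallest $|c|$ on the support of $G$, and likewise for $G'$. Both therefore equal $r_-$. For any $\epsilon>0$, the values $|c|>r_-+\epsilon$ contribute a vanishing share of $M(\pm t)$ as $t\to\infty$. Hence every limit point of $\frac1{2t}\log\frac{M(t)}{M(-t)}$ lies in $[(1-r_-)\theta,(1+r_-)\theta]$. The same holds with $\theta'$. So $(1-r_-)\theta'\le(1+r_-)\theta$, which is the claim.

**Step 2. $r_+=r^*$.** Suppose $r_+>r^*$. Then
$$m_1(r)=(1-r)\theta,\quad m_2(r)=(1-r)\theta',\quad m_3(r)=(1+r)\theta,\quad m_4(r)=(1+r)\theta'$$
satisfy $m_1<m_2<m_3<m_4$ at $r_+$.

For $k\ge1$, let $r(k)$ and $v(k)$ be the mean and variance of $|c|$ under the probability measure proportional to $e^{k^2c^2/2}d(G+G')$. Then $r(k)\to r_+$, and
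$$r'(k)=k\operatorname{Cov}(|c|,c^2)\ge2r^*k\,v(k).$$
Hence $\int_1^\infty kv(k)\,dk<\infty$. Writing $\langle f\rangle_T=\frac1{\log T}\int_1^Tf(k)\frac{dk}k$, we get $\langle k^2v\rangle_T\to0$.

Equality of characteristic functions says that
$$\int e^{ik(1+c)\theta+k^2c^2/2}\,dG=\int e^{ik(1+c)\theta'+k^2c^2/2}\,dG'.$$
Divide by $\int e^{k^2c^2/2}d(G+G')$, and replace $c$ by $\operatorname{sign}(c)\,r(k)$ in the phases. With $\Phi_j(k)=k\,m_j(r(k))+j\pi$, it follows that the convex hull of the four points $e^{i\Phi_j}$ is within $\theta'k\sqrt{v(k)}$ of the origin.

Let $d$ denote distance to $2\pi\mathbb Z$. By the Fourier series of $d$,
$$Q:=\sum_{j<l}d(\Phi_l-\Phi_j)-3\pi=-\frac4\pi\sum_{j<l}\ \sum_{n\ge1\text{ odd}}\frac{\cos n(\Phi_l-\Phi_j)}{n^2}.$$
A uniformly random line through the origin separates points $j$ and $l$ with probability $d(\Phi_l-\Phi_j)/\pi$. If the origin is in the convex hull, almost every such line separates at least three pairs, so $Q\ge0$. By compactness, for each $\epsilon>0$ there is $C_\epsilon$ with $Q\ge-\epsilon-C_\epsilon k^2v(k)$. Therefore
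$$\liminf_{T\to\infty}\big\langle Q\cdot(1+\cos(\Phi_4-\Phi_1))\big\rangle_T\ge0.\tag{4}$$

We now compute this average in another way. Any integer combination $\Phi$ of the $\Phi_j$ has the form $k\,\omega(k)+\text{const}$, with $\omega$ monotone and bounded. Differentiating $e^{i\Phi}/k$ shows that $\int_1^Te^{i\Phi}\omega(k)\,dk/k$ is bounded. So $\langle e^{i\Phi}\rangle_T\to0$ whenever $\omega(\infty)\neq0$. In particular, $\langle Q\rangle_T\to0$.

Next multiply the double series by $\cos(\Phi_4-\Phi_1)$ and average. The pair $(1,4)$ contributes $1/2$ in the limit. Each of the other five pairs has a strictly smaller positive gap $m_l-m_j$ at $r_+$. At most one of its terms survives, and that term has $n\ge3$, so the pair contributes at most $1/18$ in absolute value. The upper limit of the average in (4) is thus at most $-\frac4\pi(\frac12-\frac5{18})<0$, a contradiction.

**Step 3. Conclusion.** Now $|c|=r^*$ almost surely under $G$ and $G'$. All components have the same variance, so the two distributions of means coincide. One is supported on $\{m_1,m_3\}$ and the other on $\{m_2,m_4\}$, where $m_1<m_2=m_3<m_4$. Hence $c=r^*$ under $G$ and $c=-r^*$ under $G'$. □

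### Proof of Corollary 1

Let $\bar F$ be $F_{\theta,G}$ in the i.i.d. case. For a fixed profile with empirical distribution $G_N$, let it be $F_{\theta,G_N}$. Hoeffding's inequality at the $j/N$-quantiles of $\bar F$ gives, for large $N$,
$$\mathbb P\big(\|F^N-\bar F\|_\infty>N^{-1/3}\big)\le2Ne^{-N^{1/3}/2}.$$
These bounds are summable. Outside the exceptional event, $\Theta_N$ contains every state that can generate $\bar F$. Moreover, each $t\in\Theta_N$ has some $H$ with $\|F_{t,H}-\bar F\|_\infty\le2N^{-1/3}$.

For bounded $\theta$, such $t$ are bounded. The set of distributions $H$ is weakly compact, and $(t,H)\mapsto F_{t,H}$ is continuous in the supremum norm. Passing to subsequences and applying Theorem 1 proves part 1.

If $1\notin(\underline\rho,\overline\rho)$, Theorem 1 rules out every coincidence between distinct states. The same compactness argument shows that $\min\Theta_N$ is consistent, uniformly over profiles and bounded sets of states. So learning can be guaranteed.

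Otherwise, pick $\rho>1$ such that $\rho$ and $1/\rho$ are both feasible. State $\theta$ with all precisions $\rho$ generates the same data as state $\rho\theta$ with all precisions $1/\rho$. For $\theta\in[1,2]$ and $\epsilon<(\rho-1)/2$, the two error probabilities sum to at least one. Integrating over $\theta$ bounds $R_N(g,\epsilon)$ away from zero. □

### Proof of Theorem 2

A Gaussian integral gives
$$\partial_\xi U_S(\xi,r)=r\,\mathbb E\,e^{(r\xi+\sqrt{1-r^2}Z)^2/2}=e^{\xi^2/2}.$$
Since $U_S(0,r)=0$, we have $U_S(\xi,r)=S(\xi)$.

Let $T_N(t)=\frac1N\sum_iS(x_i-t)-\sigma S(t)$. If $\sigma=1$, then $T_N$ is strictly decreasing. If $\sigma=-1$, then
$$e^{-t^2/2}\,T_N(t)=\frac1N\sum_i\int_0^{x_i}e^{v^2/2-tv}\,dv$$
is strictly decreasing almost surely. In both cases there is at most one root. Also, $|\hat g_N-\theta|\le\epsilon$ whenever $T_N(\theta-\epsilon)>0>T_N(\theta+\epsilon)$.

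By (2) and $S'\ge1$, the means of $T_N(\theta\mp\epsilon)$ have these signs and have magnitude at least $\epsilon\min_J\lambda$. Let $p=1/(1-b)\in(1,2]$. Since $p<1/(1-\alpha^2)$ and $|S(y)|\le|y|e^{y^2/2}$, the summands have uniformly bounded $p$-th moments.

Independent centered variables satisfy $\mathbb E|\sum X_i|^p\le2\sum\mathbb E|X_i|^p$ (von Bahr and Esseen, 1965). By Markov's inequality, a wrong sign has probability at most $CN^{1-p}\epsilon^{-p}=C(N^b\epsilon)^{-p}$. □

### Proof of Theorem 3, Part 2: Preliminaries

Let $0<\alpha<1/\sqrt2$, and write $\mathcal Lf=-f''+\xi f'$. We use the standard identities $\mathcal LHe_n=nHe_n$ and $U_{He_n}(\xi,z)=z^nHe_n(\xi)$.

**Lemma 1.** *Suppose $\mathbb E\,\psi(m+\sqrt{1-\alpha^2}Z)^2\le1$ for some $|m|\le M$. Then $U=U_\psi$ extends holomorphically to $\mathbb C\times\Omega$. On each compact subset it is bounded by a constant that depends only on the subset, $\alpha$ and $M$. Moreover,*
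$$z\,\partial_zU=\mathcal LU,\qquad U(-\xi,-z)=U(\xi,z).$$

*Proof.* We have
$$U(\xi,z)=\int\frac{\psi(y)}{\sqrt{2\pi(1-z^2)}}\exp\Big(-\frac{(y-z\xi)^2}{2(1-z^2)}\Big)dy.$$
The condition $z\in\Omega$ is equivalent to $\operatorname{Re}\frac1{1-z^2}>\frac1{2(1-\alpha^2)}$. The Cauchy–Schwarz inequality then gives locally uniform convergence and the bound. The kernel satisfies both identities. □

For a constant $C_0>0$, define
$$h(z)=C_0\int_{y_1}^{y_2}\log\left|\frac{1+y\zeta(z)}{y+\zeta(z)}\right|\nu(y)\,dy,\qquad\kappa=h(\alpha).$$

**Lemma 2.** *The constant $C_0$ can be chosen so that:*

1. *$h$ is continuous near $\overline\Omega$, harmonic on $\Omega\setminus(-J)$, positive on $\Omega$ and zero on $\partial\Omega$.*
2. *On $\Omega$, $h(\bar z)=h(z)$, and $h(z)\le h(-z)$ when $\operatorname{Re}z\ge0$.*
3. *For $r\in J$, $h(r)\le\kappa$ and $h(-r)=h(r)+1$.*

*Proof.* The expression $1-2\alpha^2+\alpha^2z^2$ has positive real part on $\overline\Omega$. So $\zeta$ is odd and holomorphic near $\overline\Omega$. Its square is a real Möbius function of $s=z^2$, which maps the disc $|s-\alpha^2|<1-\alpha^2$ onto the unit disc and fixes $0$ and $1$. Hence $\zeta$ maps $\Omega$ conformally onto the unit disc, preserving both axes and the right half.

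Part 1 follows, with continuity because $\nu\in L^p$ for $p<2$. Part 2 and the bound $h(r)\le\kappa$ hold for the integrand at each $y$.

For the last identity, put $v=y/(1-y^2)$, $v_j=y_j/(1-y_j^2)$ and $w=\zeta(r)/(1-\zeta(r)^2)$. This substitution shows that $h(-r)-h(r)$ is a fixed positive multiple of
$$\int_{v_1}^{v_2}\log\left|\frac{v+w}{v-w}\right|\frac{dv}{\sqrt{(v^2-v_1^2)(v_2^2-v^2)}}.$$
Its derivative in $w\in(v_1,v_2)$ is
$$\text{p.v.}\int_{v_1^2}^{v_2^2}\frac{ds}{(s-w^2)\sqrt{(s-v_1^2)(v_2^2-s)}}=0.$$
The difference is therefore a positive constant, which we normalize to one. □

Let $\gamma$ now denote the right side of (3). By Lemma 2,
$$\gamma=\frac12\Big(1-\frac\kappa{\kappa+1}\Big)=\frac1{2(1+\kappa)}\in\Big(0,\frac12\Big).$$
Set $L=\gamma\log N$, so that
$$e^{-L}=N^{-\gamma},\qquad e^{-(1+\kappa)L}=N^{-1/2}.$$
Fix a small $\delta>0$. Below, $N$ is large. The constant $C$ may change from line to line, and may depend on $J$, $\delta$ and a given compact set of states, but not on $N$.

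### Proof of Theorem 3, Part 2: The Decision-Maker's Rule

Let $\Omega_\eta=\{z:|z^2-\alpha^2|\le1-\alpha^2+\eta\}$. Choose $\eta\in(0,\alpha^2)$ so small that, near $\Omega_{4\eta}$, $\zeta$ is holomorphic, $|\zeta|<1/y_2$ and $h\ge-\delta$.

**Step 1. A polynomial of the right size.** We find a real polynomial $q(z)=\sum q_nz^n$, depending on $N$, with
$$|q|\le e^{-L(h-\delta)}\ \text{ on }\Omega_{4\eta},\qquad q\ge e^{-L(h+\delta)}\ \text{ on }J.\tag{5}$$
Choose finitely many points $b_j\in[y_1,y_2]$ so that their counting measure, divided by $L$, converges weakly to $C_0\nu(y)dy$. Let
$$B(z)=\prod_j\frac{b_j+\zeta(z)}{1+b_j\zeta(z)}.$$
For $z\in J$ the logarithmic kernel in $h$ is continuous, so $-L^{-1}\log B\to h$ uniformly on $J$.

On $\Omega_{4\eta}$, truncate the kernel from above. The truncated sums converge uniformly to the truncated integral. By Dini's theorem, that integral increases uniformly to $h$ as the truncation is removed. So $B$ satisfies (5) with $\delta/2$ in place of $\delta$.

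The set $\Omega_{4\eta}$ has connected complement, so Runge's theorem gives $q$. Averaging $q(z)$ with $\overline{q(\bar z)}$ makes it real.

**Step 2. The statistic.** Fix $t$ and put $\tau=\sigma t$. Let $\varphi_n$ solve $\mathcal L\varphi_n=n\varphi_n$ with $\varphi_n(\tau)=0$ and $\varphi_n'(\tau)=1$. Define
$$V(\xi,z)=\sum_nq_nz^n\varphi_n(\xi),\qquad\psi_t(y)=V(y,1)+V(-y,-1).$$
The function $\varphi_n(y)+(-1)^n\varphi_n(-y)$ solves the same equation as $He_n$ and has the same parity, so it is a multiple of $He_n$. Thus $\psi_t$ is a polynomial, and
$$U_{\psi_t}(\xi,z)=V(\xi,z)+V(-\xi,-z),\qquad V(\tau,z)=0,\qquad\partial_\xi V(\tau,z)=q(z).\tag{6}$$

Picard iteration gives $\varphi_n=\sum_jn^jf_j$, where
$$f_0(\xi)=\int_\tau^\xi e^{(v^2-\tau^2)/2}dv,\qquad f_{j+1}(\xi)=-\int_\tau^\xi\!\!\int_\tau^ve^{(v^2-w^2)/2}f_j(w)\,dw\,dv.$$
Hence $V=\sum_jf_j(\xi)(z\partial_z)^jq(z)$. For bounded $\xi$ and $\tau$, the function $f_j$ and its first two derivatives are at most $C^{j+1}/(2j)!$ in absolute value.

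Apply Cauchy's estimate to $w\mapsto q(ze^w)$ on a small fixed disc. By (5), this gives $|(z\partial_z)^jq|\le C^jj!\,e^{-L(h(z)-2\delta)}$ on $\Omega_{3\eta}$. Summing over $j$,
$$|\partial_\xi^lV(\xi,z)|\le Ce^{-L(h(z)-2\delta)},\qquad z\in\Omega_{3\eta},\quad l=0,1,2.\tag{7}$$

**Step 3. Its variance.** Let $W(m,s)=\mathbb E\,\psi_t(m+\sqrt{1-s}\,Z)$. This polynomial satisfies $\partial_m^2W=-2\partial_sW$ and $W(z\xi,z^2)=U_{\psi_t}(\xi,z)$.

Put $s_0=\alpha^2-\eta$ and $v_0=1-s_0$. The circle $|s-s_0|=v_0+\eta$ avoids the origin, and its square roots lie in $\Omega_{3\eta}$. By (6) and (7), $|W(0,s)|$ and $|\partial_mW(0,s)|$ are at most $Ce^{3\delta L}$ on this circle. Cauchy's estimate yields
$$|\partial_m^{2j+l}W(0,s_0)|\le Ce^{3\delta L}\,2^jj!\,(v_0+\eta)^{-j},\qquad l=0,1.$$
Parseval's identity for Hermite expansions and the bound $4^jj!^2/(2j)!\le2j+1$ give
$$\mathbb E\,\psi_t(\sqrt{v_0}Z)^2=\sum_k\frac{v_0^k}{k!}\big(\partial_m^kW(0,s_0)\big)^2\le Ce^{6\delta L}.$$
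For bounded $\theta$ and $t$, the variable $x_i-t$ has bounded mean and variance at most $v_0-\eta$. Its density is therefore at most $C$ times that of $\sqrt{v_0}Z$. Hence $\mathbb E\,\psi_t(x_i-t)^2\le Ce^{6\delta L}$.

**Step 4. Its mean.** Let $\Delta=\theta-t$ and $\epsilon=e^{-(1-5\delta)L}$, and suppose $\epsilon\le|\Delta|\le4e^{-5\delta L}$. By (2), (6), (7) and $h(-r)=h(r)+1$,
$$\big|\mathbb E\,\psi_t(x_i-t)-q(r_i)\lambda(r_i)\Delta\big|\le C(\Delta^2+e^{-L})\,e^{-L(h(r_i)-2\delta)}.$$
By (5), the right side is at most $Ce^{-2\delta L}q(r_i)|\Delta|$. So every mean has the sign of $\Delta$ and magnitude at least $C^{-1}|\Delta|e^{-L(\kappa+\delta)}$.

By Chebyshev's inequality, $\sum_i\psi_t(x_i-t)$ fails to have the sign of $\Delta$ with probability at most
$$\frac{Ce^{6\delta L}e^{2L(\kappa+\delta)}}{N\Delta^2}=Ce^{-2\delta L}\Big(\frac\epsilon\Delta\Big)^2.$$
Summed over the points $t\in\epsilon\mathbb Z$ in the stated range, these probabilities tend to zero.

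**Step 5. The estimate.** Take $\delta<1/10$ with $5\delta\gamma<\alpha^2$. By Theorem 2, $|\hat g_N-\theta|\le e^{-5\delta L}$ with probability tending to one.

Let $g_N$ be the smallest $t\in\epsilon\mathbb Z$ within $3e^{-5\delta L}$ of $\hat g_N$ at which $\sum_i\psi_t(x_i-t)<0$. If there is none, let $g_N=\hat g_N$. By Step 4,
$$|g_N-\theta|\le2\epsilon=2N^{-(1-5\delta)\gamma}$$
with probability tending to one, uniformly over profiles and bounded sets of states. Since $\delta$ is arbitrary, every $b<\gamma$ is attained. □

### Proof of Theorem 3, Part 2: Nature's Strategy

Steps 1 and 2 show that a nearly unbiased statistic must be insensitive to the state. Steps 3 to 5 turn this into a strategy for nature.

Fix a compact interval of states $I$ with $0\notin I$. Let $K=\lceil e^{\delta L}\rceil$, and let $\alpha=r_0<\dots<r_K=\beta$ now denote equally spaced points of $J$. Put $\epsilon_j=e^{-L(h(r_j)+1)}$, so that $\epsilon_0=N^{-1/2}$.

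**Step 1. Most states are regular.** Let $A=|\theta|$. On $[-A,A]$, with zero boundary values, $\mathcal L$ is self-adjoint for the weight $e^{-\xi^2/2}$. Let $0<\omega_1<\omega_2<\cdots$ be its eigenvalues and $\phi_k$ its orthonormal eigenfunctions, each of which is even or odd. Call $\theta$ *regular* if
$$\operatorname{dist}(\omega_k,\mathbb Z)\ge e^{-\delta L}\quad\text{whenever }\omega_k\le L^2.$$

The min–max principle gives $\omega_k\ge k^2/C$. The formula for the derivative of an eigenvalue with respect to a Dirichlet endpoint (Kong and Zettl, 1996) gives
$$\frac{d\omega_k}{dA}=-2e^{-A^2/2}\phi_k'(A)^2.$$
Since $(\phi_k'^2+\omega_k\phi_k^2)'=2\xi\phi_k'^2$, we have $|\phi_k'|\le|\phi_k'(A)|$ throughout the interval. Normalization then forces $|\phi_k'(A)|\ge1/C$, so $d\omega_k/dA\le-1/C$.

Only $O(L)$ indices and $O(L^2)$ integers are relevant. The irregular states in $I$ therefore have Lebesgue measure $O(L^3e^{-\delta L})\to0$.

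**Step 2. Small bias implies low sensitivity.**

**Lemma 3.** *Let $\theta\in I$ be regular. Suppose that $\mathbb E\,\psi(\sigma\alpha\theta+\sqrt{1-\alpha^2}Z)^2\le1$, and that $|U_\psi(\sigma\theta,r_j)|\le\epsilon_j$ for all $j$. Then, for $N$ larger than a bound independent of $\theta$ and $\psi$,*
$$|\partial_\xi U_\psi(\xi,r)|\le e^{-L(h(r)-7\delta)}\qquad\text{for all }|\xi|\le A,\ r\in J.$$

*Proof.* Write $U=U_\psi$ and $u(z)=U(\sigma\theta,z)$. By Lemma 1, each derivative of $U$ of fixed order is bounded by $C$ on compact sets.

*Step 2.1. Boundary values.* Interpolate $u$ at $n$ consecutive points $r_j$, where $n$ is fixed and $n\delta\ge\kappa+1$. The interpolation error is at most $CK^{-n}\le Ce^{-(\kappa+1)L}$. By Lemma 2 and uniform continuity of $h$,
$$|u(r)|\le Ce^{-L(h(-r)-\delta)}\qquad\text{on }J.$$

Let $D=\{z\in\Omega:|\zeta(z)|<R\}$, with $R\in(y_2,1)$ so close to one that $h\le\delta$ on $\Omega\setminus D$. The function $\log|u(z)|+Lh(-z)$ is subharmonic on $D\setminus J$, and it is at most $\delta L+\log C$ on the boundary. The maximum principle extends this bound to $D$.

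The same argument applies with a slightly larger $R$, so Cauchy's estimate also controls $u'$. With $\underline h(z)=\min\{h(z),h(-z)\}$, we get
$$|u(\pm z)|+|u'(\pm z)|\le Ce^{-L(\underline h(z)-2\delta)}\qquad\text{on }\overline D.\tag{8}$$
By Lemma 2, $\underline h=h$ on the right half of $\overline D$, and $\underline h$ is symmetric about both axes.

*Step 2.2. Eigenfunction expansion.* By Lemma 1, the values $U(\pm A,z)$ are $u(z)$ and $u(-z)$ in some order. Let $\ell(\xi,z)$ be affine in $\xi$ with the same values at $\pm A$. Set
$$Y=U-\ell,\qquad\chi=(z\partial_z-\mathcal L)Y=-(z\partial_z-\mathcal L)\ell.$$
In the weighted $L^2$ norm on $[-A,A]$, Lemma 1 and (8) give, for $z\in\overline D$,
$$\|Y(\cdot,z)\|\le C,\qquad\|\chi(\cdot,z)\|\le Ce^{-L(\underline h(z)-2\delta)}.$$
Because $Y$ vanishes at $\pm A$, the coefficients in the basis $\phi_k$ satisfy $zY_k'-\omega_kY_k=\chi_k$. Along any path $\Gamma$ in $\overline D\setminus\{0\}$ from $r\in J$ to $z_1$,
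$$Y_k(r)=(r/z_1)^{\omega_k}Y_k(z_1)-\int_\Gamma(r/z)^{\omega_k}\chi_k(z)\,\frac{dz}z,\tag{9}$$
where the power is continued along $\Gamma$.

*Step 2.3. Large eigenvalues.* Fix $d>0$ such that, for all $r\in J$, the segment $[r,re^d]$ lies in $D$ and $h$ varies by at most $\delta$ on it. Let $\Lambda=\kappa/d$. Apply (9) on this segment. Minkowski's inequality gives
$$\Big(\sum_{\omega_k>\Lambda L}|Y_k(r)|^2\Big)^{1/2}\le Ce^{-\kappa L}+Ce^{-L(h(r)-3\delta)}\le Ce^{-L(h(r)-3\delta)}.$$

*Step 2.4. Choice of paths.* Let $D^+=D\cap\{\operatorname{Re}z>0\}$. For $s\in[0,\Lambda]$, let $H_s(z)=h(z)+s\log|z|$. We claim that each $r\in J$ is joined to $\partial D^+$ by a path in $\overline{D^+}\setminus\{0\}$ along which
$$H_s>H_s(r)-\delta\qquad\text{and}\qquad\int\frac{|dz|}{|z|}\le C.$$

The function $H_s$ is harmonic and bounded above on $D^+$. Let $O$ be the component of $\{z\in D^+:H_s(z)>H_s(r)-\delta/2\}$ that contains $r$. Suppose $\overline O$ met $\partial D^+$ at most at the origin. Then $H_s=H_s(r)-\delta/2$ on $\partial O\setminus\{0\}$. For a harmonic function that is bounded above, the maximum principle tolerates one exceptional boundary point (Ransford, 1995, Theorem 3.6.9). This would give $H_s(r)\le H_s(r)-\delta/2$.

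So $\overline O$ contains a nonzero point of $\partial D^+$. Follow a polygonal path in $O$ until close to that point, and then a short segment until it first meets $\partial D^+$. This path satisfies the strict inequality. With a short initial segment added, it also serves all nearby pairs $(s,r)$. By compactness, finitely many paths suffice, which gives the bound $C$.

*Step 2.5. Small eigenvalues.* Let $\omega_k\le\Lambda L$, and take the path for $s=\omega_k/L$. Along it,
$$|(r/z)^{\omega_k}\chi_k(z)|\le Ce^{-L(h(r)-3\delta)}.\tag{10}$$

Suppose first that the path ends at $z_1\in\partial D$. Then $h(z_1)\le\delta$, so $|r/z_1|^{\omega_k}\le e^{-L(h(r)-2\delta)}$. By (9), $|Y_k(r)|\le Ce^{-L(h(r)-3\delta)}$.

Otherwise the path ends on the imaginary axis. Together with its reflections in the two axes, it forms a loop from $r$ to $r$ that winds once around the origin. By symmetry, (10) holds on the whole loop. Since $Y_k$ is single-valued, (9) gives
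$$|1-e^{2\pi i\omega_k}|\,|Y_k(r)|\le Ce^{-L(h(r)-3\delta)}.$$
Regularity of $\theta$ yields $|Y_k(r)|\le Ce^{-L(h(r)-4\delta)}$.

There are $O(\sqrt L)$ such indices. Adding the large eigenvalues and $\ell$, we obtain
$$\|U(\cdot,r)\|\le e^{-L(h(r)-5\delta)}.$$

*Step 2.6. The derivative.* Fix $n\ge2$. Apply Taylor's theorem on subintervals of length $\varrho\le2A$, and use the equivalence of norms on polynomials of degree below $n$. For smooth $f$ on $[-A,A]$, this gives
$$\|f'\|_\infty\le C\big(\varrho^{-3/2}\|f\|+\varrho^{\,n-1}\|f^{(n)}\|_\infty\big).$$
Take $f=U(\cdot,r)$, $\varrho=e^{-\delta L}$ and $(n-1)\delta\ge\kappa$. This proves the lemma. □

**Step 3. A change of state can be imitated by a change of precisions.** Let $f_{\theta,j}$ be the density in (1) with $c=\sigma r_j$. All these densities belong to the real Hilbert space with norm $\|f\|_*^2=\int f^2/f_{\theta,0}$. Its dual consists of the functions $\psi(x-\theta)$ in $L^2(f_{\theta,0})$.

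Let $\theta\in I$ be regular. Call $\theta'$ a *neighbor* of $\theta$ if $|\theta'-\theta|\le e^{-(1+12\delta)L}$ and $\theta'-\theta$ has the sign opposite to $\sigma\theta$. The sign condition ensures that $\sigma\theta+\lambda(r)(\theta'-\theta)\in[-A,A]$. Put $\vartheta=e^{-4\delta L}$. By (2), Lemma 3 and homogeneity, every $\psi$ satisfies
$$\Big|\int\psi(x-\theta)(f_{\theta',j}-f_{\theta,j})\,dx\Big|\le\vartheta\epsilon_j\max\Big\{\|\psi(\cdot-\theta)\|_{L^2(f_{\theta,0})},\ \max_l\frac1{\epsilon_l}\Big|\int\psi(x-\theta)f_{\theta,l}\,dx\Big|\Big\}.$$
The maximum on the right is the support function of the closed convex set
$$\Big\{E+\sum_lt_l\,\frac{f_{\theta,l}}{\epsilon_l}:\ \|E\|_*+\sum_l|t_l|\le1\Big\}.$$
By the separation theorem, this set contains $(f_{\theta',j}-f_{\theta,j})/(\vartheta\epsilon_j)$. Multiply by $\vartheta\epsilon_0$ and write $w_j=\epsilon_0/\epsilon_j$. We obtain a matrix $T$ and functions $E_j$ with
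$$w_jf_{\theta',j}=w_jf_{\theta,j}+\sum_lT_{lj}w_lf_{\theta,l}+E_j,\qquad\sum_l|T_{lj}|\le\vartheta,\qquad\|E_j\|_*\le\frac\vartheta{\sqrt N}.\tag{11}$$

**Step 4. Nature's randomization.** Nature draws $p$ uniformly from the cube $[1,2]^{K+1}$. It then draws precisions i.i.d., choosing $c=\sigma r_j$ with probability proportional to $p_jw_j$. This strategy depends on neither $\theta$ nor $I$.

Let $Q_\theta$ be the resulting law of $(x_1,\dots,x_N)$ in state $\theta$. We claim that, for regular $\theta\in I$ and any neighbor $\theta'$,
$$\|Q_{\theta'}-Q_\theta\|_{TV}\le CK^2\vartheta\le Ce^{-2\delta L}.\tag{12}$$

Set $p'=p+Tp$. Each coordinate moves by at most $2(K+1)\vartheta$, so $p'$ leaves the cube with probability $O(K^2\vartheta)$. The eigenvalues of $T$ have modulus at most $\vartheta$, so the map $p\mapsto p'$ has determinant $1+O(K\vartheta)$. The laws of $p$ and $p'$ are thus within $O(K^2\vartheta)$ in total variation.

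Now suppose $p'$ is in the cube, and let
$$f=\sum_jp_jw_jf_{\theta',j},\qquad\tilde f=\sum_jp'_jw_jf_{\theta,j}.$$
Since $w_0=1$, we have $\tilde f\ge f_{\theta,0}$. By (11),
$$\big\|\sqrt f-\sqrt{\tilde f}\big\|_{L^2}\le\|f-\tilde f\|_*\le\frac{2(K+1)\vartheta}{\sqrt N}.$$
Both square roots have norm at least one, so normalizing them does not increase their distance. Squared Hellinger distance is subadditive over independent draws. The laws of $N$ draws from the two normalized densities are therefore within $2(K+1)\vartheta$ in total variation. Averaging over $p$ proves (12).

**Step 5. Conclusion.** Fix a rule. Let $\epsilon=e^{-(1+13\delta)L}$ and $\pi(\theta)=Q_\theta(|g_N-\theta|\le\epsilon)$. Fix an integer $n$.

For regular $\theta\in I$, consider its neighbors $\theta_1,\dots,\theta_n$ at distances $3\epsilon,6\epsilon,\dots,3n\epsilon$. The events $\{|g_N-\theta_l|\le\epsilon\}$ are disjoint. By (12), $\sum_l\pi(\theta_l)\le1+o(1)$, uniformly in such $\theta$. Integrating over $I$ and using Step 1,
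$$n\int_I\pi(\theta)\,d\theta\le|I|+o(1).$$
Since $n$ and $I$ are arbitrary and $P_0$ has a bounded density, $\int\pi\,dP_0\to0$. Some profile does at least as well for nature as its randomization, so $R_N(g,N^{-(1+13\delta)\gamma})\to1$. Since $\delta$ is arbitrary, this covers every $b>\gamma$. □

### Proof of Corollary 2

Let $I_1$ and $I_2$ be the integrals in the numerator and denominator of (3), so that $2\gamma=(I_2-I_1)/I_2$.

As $\alpha\downarrow0$, we have $y_1\to0$ and $y_2\to\beta$. Since $\nu(y)\ge1/y$, $I_1\to\infty$. Lemma 2 lets us evaluate the difference $I_2-I_1$ at the other endpoint:
$$I_2-I_1=\int_{y_1}^{y_2}\log\frac{(y_2+y)(1-y_2y)}{(y_2-y)(1+y_2y)}\,\nu(y)\,dy.$$
The logarithm is $O(y)$ near zero, and the singularity at $y_2$ is integrable. So this difference stays bounded, and $\gamma\to0$.

As $\beta\downarrow\alpha$, normalize $\nu$ to have mass one. Then
$$I_1\to\log\frac{1+y_1^2}{2y_1}=-\log\big(2\alpha\sqrt{1-\alpha^2}\big).$$
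The ratio of $\nu$ to the arcsine density on $[y_1,y_2]$ tends to one uniformly. Hence $I_2=-\log(y_2-y_1)+O(1)=-\log(\beta-\alpha)+O(1)$. □

### Proof of Theorem 3, Parts 1 and 3

If $\alpha\ge1/\sqrt2$, Theorem 2 attains every $b<1/2$. Conversely, even with known precisions the posterior is normal with variance at least $1/(1+N\overline\rho)$. Any estimate is then within $N^{-b}$ of the state with probability $O(N^{1/2-b})$.

If $\alpha=0$, negative exponents are attained by $g_N=0$. Fix $b>0$. By Corollary 2, some subinterval $[\alpha',\beta]$ of $J$ with $\alpha'>0$ has learning exponent below $b$. Nature can confine itself to that subinterval, so $R_N(g,N^{-b})\to1$ for every rule. □

## References

Bonhomme, S. (2012). Functional differencing. *Econometrica*, 80:1337–1385.

Chamberlain, G. (2010). Binary response models for panel data: Identification and information. *Econometrica*, 78:159–168.

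Che, Y.-K., Li, L., and Luo, T. (2026). Learning against nature: Minimax regret and the price of robustness. arXiv:2602.15246.

Chen, Y.-C., Mueller-Frank, M., and Pai, M. (2021). The wisdom of the crowd and higher-order beliefs. arXiv:2102.02666.

Cheng, X. (2026). Improving robust decisions with data. arXiv:2310.16281.

Crowe, C. (2010). Consensus forecasts and inefficient information aggregation. IMF Working Paper.

Donoho, D. and Liu, R. (1991). Geometrizing rates of convergence, II. *Annals of Statistics*, 19:633–667.

Epstein, L. and Schneider, M. (2007). Learning under ambiguity. *Review of Economic Studies*, 74:1275–1303.

Frick, M., Iijima, R., and Ishii, Y. (n.d.). Efficient learning from ambiguous information. Working paper.

Gonchar, A. (1969). Zolotarev problems connected with rational functions. *Mathematics of the USSR-Sbornik*, 7:623–635.

Han, Y., Shetty, A., and Shkrob, J. (2026). An empirical Bayes perspective on heteroskedastic mean estimation. arXiv:2603.13499.

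Kim, O., Lim, S., and Shaw, K. (2001). The inefficiency of the mean analyst forecast as a summary forecast of earnings. *Journal of Accounting Research*, 39:329–335.

Kong, Q. and Zettl, A. (1996). Dependence of eigenvalues of Sturm–Liouville problems on the boundary. *Journal of Differential Equations*, 126:389–407.

Neyman, J. and Scott, E. (1948). Consistent estimates based on partially consistent observations. *Econometrica*, 16:1–32.

Nguyen, N. and Nguyen, X. (2026). Identifiability of infinite location-scale Gaussian mixtures. arXiv:2611.29836.

Polyanskiy, Y., Suresh, A., and Wu, Y. (2017). Sample complexity of population recovery. *Conference on Learning Theory*.

Prelec, D., Seung, H., and McCoy, J. (2017). A solution to the single-question crowd wisdom problem. *Nature*, 541:532–535.

Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

Reshidi, P., Thereze, J., and Zhang, M. (2025). Asymptotic learning with ambiguous information. *American Economic Journal: Microeconomics*, 17:244–288. Section numbers refer to the August 2022 version.

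von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics*, 36:299–303.
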